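# The Approximation Order of Stacked Neural Spline Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational cut posteriors are fitted in practice by stacking several rational quadratic spline layers. For a scalar parameter one layer is already universal, and we ask what the other layers contribute. We show that $L$ layers with $K$ bins approximate a smooth density with Kullback-Leibler error $O(K^{-4L})$, and that for a generic smooth density the error is at least of order $K^{-4L-4}$. Hence the depth needed to exploit $s$ derivatives is $\lceil s/2\rceil$, to within one layer. The best order previously available corresponds to $K^{-6}$ at every depth. In contrast, the simplified spline used in the theory of neural variational cut posteriors has error at least of order $(LK)^{-4}$ for every smooth non-Gaussian target. Our upper bound extends to conditional flows with ReLU conditioners, uniformly in the upstream parameter. The key step is an exact algebraic result: for $L\ge2$, compositions of $L$ real quadratic rational maps realize every invertible Taylor expansion through order $2L$, but not every one through order $2L+1$. Its proof combines Gauss quadrature with the dynamics of parabolic fixed points.

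## 1 Introduction

Cutting feedback passes the uncertainty about an upstream parameter $\eta$ to a downstream analysis while leaving the upstream posterior unchanged. The computational task is to approximate the downstream posterior $p(\theta\mid\eta)$ for many values of $\eta$ at once. The NeVI-Cut method of Song, Pramanik and Datta (2025) does this with conditional normalizing flows, chiefly the rational quadratic neural spline flow (RQ-NSF) of Durkan et al. (2019). Song et al. also bound the size of a flow that attains a given Kullback-Leibler divergence (KLD) uniformly in $\eta$.

Approximation rates for these splines come from interpolating one layer at a time. The interpolant of Gregory and Delbourgo (1982) has error $K^{-4}$ on $K$ bins. Lui, Xu and Zhang (2026) prove a derivative error of $K^{-3}$, both for one layer and for compositions of layers. The KLD is locally quadratic in the derivative error, so this corresponds to $K^{-6}$. Empirically, stacks of scalar bijections keep improving with depth (Gerdes and Cheng, 2026).

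Comparing the theory of NeVI-Cut with its implementation raises two questions:

- The theory treats one layer and a scalar $\theta$, while the data analyses use two to eight layers. In one dimension there are no coordinates to mix, and composing monotone splines only adds their numbers of knots. Can stacking nevertheless improve the rate, and by how much?
- The theory simplifies the spline by making each bin height a function of the two adjacent slopes. Does this affect the answer?

We answer both. With the full spline, the KLD exponent at depth $L$ lies between $4L$ and $4L+4$. The simplified spline turns out to be piecewise Möbius, and its exponent is at most $4$ at every depth.

The lower bound comes from counting parameters. The main work is to show that almost all of these parameters can be used, for every target and with real coefficients. This is a nonlinear moment problem, which we solve with tools from complex dynamics.

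Section 2 fixes notation and Section 3 explains the construction. Section 4 states the rates, and Section 5 discusses their scope. The Supplement contains the proofs.

## 2 Background

### 2.1 Variational Cut Posteriors

Let $\pi$ be the upstream posterior, or the empirical distribution of draws from it. NeVI-Cut minimizes

$$\mathcal R(q)=\int \mathrm{KL}\big(q(\cdot\mid\eta)\,\|\,p(\cdot\mid\eta)\big)\,\pi(d\eta)\tag{1}$$

over a class of conditional flows. As in the theory of Song et al., we take $\theta$ scalar and the base variable $Z$ standard normal, with density $\phi$ and distribution function $\Phi$. We suppress $\eta$ until Section 4.3.

For a positive continuous density $p$ with distribution function $F$, the quantile map is $T=F^{-1}\circ\Phi$. It satisfies $p(T)T'=\phi$. For an increasing map $S$, let $q_S$ be the density of $S(Z)$.

### 2.2 Rational Quadratic Spline Flows

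A *layer* with $K$ bins has input knots $x_0<\dots<x_K$, output knots $y_0<\dots<y_K$, and slopes $d_0,\dots,d_K>0$. Let $\Delta_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$. After rescaling $[x_i,x_{i+1}]$ and $[y_i,y_{i+1}]$ to $[0,1]$, the layer is the *segment*

$$\rho_{\alpha,\beta}(t)=\frac{t^2+\alpha t(1-t)}{1+(\alpha+\beta-2)t(1-t)},\qquad \alpha=\frac{d_i}{\Delta_i},\quad\beta=\frac{d_{i+1}}{\Delta_i}.\tag{2}$$

The segment has positive derivative, with end slopes $\alpha$ and $\beta$. Outside $[x_0,x_K]$ the layer continues linearly with slopes $d_0$ and $d_K$. Let $\mathcal F_{L,K}$ be the set of compositions of $L$ layers, and put

$$E_{L,K}(p)=\inf_{S\in\mathcal F_{L,K}}\mathrm{KL}(q_S\,\|\,p).$$

In the odds coordinate $r=t/(1-t)$, used for both input and output, (2) becomes

$$r\longmapsto r\,\frac{r+\alpha}{1+\beta r}.$$

The simplified spline of Song et al. (2025, Section 4.2) sets $\Delta_i=\sqrt{d_id_{i+1}}$. Then $\alpha\beta=1$, and the segment reduces to the Möbius map $r\mapsto\alpha r$. We call a layer with this property a *Möbius layer*. The linear rational splines of Dolatabadi et al. (2020) are also piecewise Möbius.

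## 3 Stacked Splines of High Order

On a short bin, a smooth target is nearly the identity after rescaling. We start from $L$ nontrivial quadratic rational maps whose composition cancels to high order. For example, $x/(1-x^2)$ followed by $x/(1+x^2)$ gives $x-x^5+O(x^7)$.

We prove that for every $L\ge2$ there is a real composition equal to $x+O(x^{2L+1})$. We also prove that perturbing its factors moves all the cancelled coefficients independently. This gives the following exact statement.

**Theorem 1 (Taylor expansions of compositions).** *Let $L\ge2$.*

*(a) Every real power series with nonzero linear coefficient agrees through order $2L$ with a composition of $L$ real rational functions of degree at most two.*

*(b) No such composition agrees with $x+x^{2L+1}$ through order $2L+1$.*

To build a flow, we use the output knots of each layer as the input knots of the next. On each bin we perturb the cancelling composition until it interpolates $T$. We then choose the intermediate bin widths so that every layer is continuously differentiable.

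Earlier results on composite approximation are of a different kind. Yeon (2025) counts the free parameters of composite polynomials and fits them numerically. Gawlik and Nakatsukasa (2021) and Huang and Zhang (2026) obtain very fast convergence from schemes that reuse the input or earlier outputs, which a stack of scalar layers cannot do.

## 4 Theory

### 4.1 KLD Approximation Rates of Stacked Spline Flows

We first describe the targets. Let $s\ge3$ be an integer and let $A,B>0$.

**Assumption 1 (Target class).** *The class $\mathcal P_s(A,B)$ consists of the positive densities with $T\in C^{s+1}(\mathbb R)$ that satisfy:*

*(i) Smoothness: $|(\log T')^{(k)}(z)|\le Ae^{B|z|}$ for $1\le k\le s$ and all $z$.*

*(ii) Tail bound: $\log p(T(z))-\log p\big(T(z)+xT'(z)\big)\le Ae^{B(|z|+|x|)}$ whenever $xz\ge0$.*

Part (ii) limits the cost of the flow's linear tails. The assumption holds for all $s$, with suitable constants, for finite Gaussian mixtures. It also holds for the Cauchy and Student's $t$ densities, which the quantile growth condition of Song et al. excludes. Section S4 verifies these examples.

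**Theorem 2 (KLD rate at depth $L$).** *Let $3\le s\le\max(2L,3)$. There is a constant $C=C(L,A,B)$ such that*

$$\sup_{p\in\mathcal P_s(A,B)}E_{L,K}(p)\le CK^{-2s}\qquad(K\ge1).$$

*In particular, for $L\ge2$ the rate on $\mathcal P_{2L}(A,B)$ is $K^{-4L}$. Conversely, for every $s\ge3$, every $L$, and $A\ge A_0(s,B)$, the supremum is at least $cK^{-2s}$ with $c=c(s,L)>0$.*

Thus two layers give $K^{-8}$, three give $K^{-12}$, and so on. To our knowledge, this is the first proof that the order in $K$ increases with depth.

### 4.2 Saturation at a Given Depth

We next ask whether a flow of fixed depth can exploit further smoothness. Consider compositions $f$ of $\ell$ real rational functions of degree at most two, with $f(0)$ finite and $f'(0)\ne0$. For $\ell=0$, take $f$ to be a Möbius map. Let $V_\ell\subset\mathbb R^{2\ell+4}$ be the closure of the set of vectors $(f(0),f'(0),\dots,f^{(2\ell+3)}(0))$.

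Call $p$ *$\ell$-generic* if $T\in C^{2\ell+3}$ and $(T(z),\dots,T^{(2\ell+3)}(z))\notin V_\ell$ for at least one $z$. The set $V_\ell$ lies in an algebraic hypersurface (Section S3). Hence the condition is open, and any smooth $T$ meets it after an arbitrarily small local perturbation. Section S4 gives an explicit density that is $\ell$-generic for every $\ell$.

**Theorem 3 (Saturation).** *The following bounds hold for all $K\ge1$, with positive constants.*

*(a) If $p$ is $L$-generic, then $E_{L,K}(p)\ge c(p,L)K^{-4L-4}$.*

*(b) If $p\in C^2$ is not Gaussian, every composition $S$ of $L$ Möbius layers with $K$ bins satisfies $\mathrm{KL}(q_S\|p)\ge c(p)(LK)^{-4}$.*

*(c) If $p$ is real analytic and not Gaussian, then $E_{1,K}(p)\ge c(p)K^{-6}$.*

These bounds place no restriction on the knots or on the size of the slopes. Table 1 collects the rates.

| Flow | Upper bound | Lower bound |
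|---|---|---|
| Möbius layers, any depth $L$ | not considered | $(LK)^{-4}$ |
| RQ-NSF, one layer | $K^{-6}$ | $K^{-6}$ |
| RQ-NSF, $L\ge2$ layers | $K^{-4L}$ | $K^{-4L-4}$ |

*Table 1: Orders of the best KLD under the conditions of Theorems 2 and 3.*

For large $A$, the optimal rate on $\mathcal P_s(A,B)$ at bounded depth is $K^{-2s}$. It is attained when $L\ge s/2$ and missed when $L<s/2-1$. The least depth that attains it is therefore $\lceil s/2\rceil$ or $\lceil s/2\rceil-1$.

### 4.3 Consequences for NeVI-Cut

Now let $\eta\in[0,1]^d$, and let $T(\eta,z)$ be the quantile map of $p(\cdot\mid\eta)$. A ReLU conditioner maps $\eta$ to the offsets of the layers and to the logarithms of their widths, heights and slopes.

**Assumption 2 (Conditional targets).** *The densities $p(\cdot\mid\eta)$ are defined for $\eta\in[-1,2]^d$ and satisfy Assumption 1(ii). The functions $T$ and $\partial_zT$ are of class $C^s$ in $(\eta,z)$. These two functions, their partial derivatives up to order $s$, and $1/\partial_zT$ are bounded in absolute value by $Ae^{B|z|}$.*

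**Theorem 4 (Uniform rate, stacked conditional RQ-NSF).** *Suppose Assumption 2 holds with $3\le s\le\max(2L,3)$, and let $\kappa>0$. For all large $K$ there is a conditional flow $q$ with $L$ layers, $K$ bins, and a ReLU conditioner with $O(K^{d+1+\kappa})$ weights, such that*

$$\sup_{\eta\in[0,1]^d}\mathrm{KL}\big(q(\cdot\mid\eta)\,\|\,p(\cdot\mid\eta)\big)=O(K^{-2s}).$$

The bound is uniform, so it applies to the objective (1) for every $\pi$ on the cube, including any finite set of upstream draws. With $s=2L$, accuracy $\varepsilon$ needs $O(\varepsilon^{-1/(4L)})$ bins. The bound of Song et al. (2025, Theorem 2), which assumes only Lipschitz regularity, uses at least order $\varepsilon^{-1}$ bins.

Conversely, suppose $p(\cdot\mid\eta)$ is $L$-generic on a set of positive $\pi$-measure. Theorem 3(a) and Fatou's lemma then give $\liminf_K K^{4L+4}\mathcal R(q_K)>0$ for any flows $q_K$ with $L$ layers and $K$ bins, however large their conditioners.

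## 5 Discussion

Depth in a spline flow plays the role of the degree of a polynomial spline. Up to one layer in total, each layer supplies two orders of approximation, and hence four powers of $K$ in the KLD. The effect is lost when the heights are tied to the slopes by a geometric mean.

For $L\ge2$ we have not determined the exponent within $[4L,4L+4]$, and it may depend on the target. Theorem 1(b) shows only that matching every Taylor expansion cannot give more than $4L$. The results concern a scalar $\theta$ and fixed $L$, and we have not tracked how the constants grow with $L$. They describe the best flow in the class. Whether gradient descent finds the cancellation between layers is a separate question.

---

# Supplement

## S1 Compositions of Quadratic Rational Maps

### S1.1 Notation and Facts from Complex Dynamics

For real $\gamma_j,\xi_j$, call $R_j(w)=w-\gamma_j/(w-\xi_j)$ a *Boole map* with weight $\gamma_j$. Define the *moments* $\mu_k$ of a composition by its expansion at infinity:

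$$R_n\circ\dots\circ R_1(w)=w-\sum_{k\ge0}\mu_kw^{-k-1}.$$

Since $R_j(w)=w-\sum_i\gamma_j\xi_j^iw^{-i-1}$, the moment $\mu_k$ is a polynomial in the quantities $\gamma_j\xi_j^i$. It is homogeneous of degree $k+2$ when $\gamma_j\xi_j^i$ is given degree $i+2$. Therefore

$$\mu_k=\sum_j\gamma_j\xi_j^k+P_k,\tag{S1}$$

where $P_k$ is a polynomial, without constant or linear terms, in the quantities $\gamma_j\xi_j^i$ with $i\le k-2$.

Let $f$ be a composition of $n$ real rational maps of degree at most two, with $f(0)$ finite and $f'(0)\ne0$. By inserting real Möbius maps between the factors, we can write $f$ as $n$ factors of the form $x+O(x^3)$, followed by one Möbius map. In the coordinate $w=1/x$, each of these $n$ factors is a Boole map, possibly with zero weight. So, for real constants $f_0,f_1,a$,

$$f(x)=f_0+\frac{f_1}{R_n\circ\dots\circ R_1(1/x)-a}.\tag{S2}$$

We use two classical facts (Milnor, 2006, §10).

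- *Leau–Fatou.* A holomorphic germ $x+cx^{m+1}+\cdots$ with $c\ne0$ has $m$ equally spaced attracting directions, given by $cx^m<0$. Each has arbitrarily small forward invariant petals, in which orbits tend to $0$ along that direction. A petal can be chosen on which the germ is conformally conjugate to $\zeta\mapsto\zeta+1$ on a right half-plane.
- *Fatou.* If the germ is that of a rational map of degree at least two, then along each attracting direction the orbit of some critical value tends to $0$.

### S1.2 A Real Composition That Cancels

Let $\mathbb H$ be the upper half-plane. Let $U(w)=(w+\sqrt{w^2-4})/2$ be the inverse of $u\mapsto u+1/u$ that maps $\mathbb H$ onto $\mathbb H\cap\{|u|>1\}$. Then $1/U(w)=\sum_km_kw^{-k-1}$, where the $m_k$ are the moments of the semicircle law on $[-2,2]$. For $0<t\le1$, put

$$U_t(w)=w-\frac t{U(w)}=U(w)+\frac{1-t}{U(w)}.$$

The map $u\mapsto u+(1-t)/u$ is injective on $|u|>1$ and preserves the sign of the imaginary part there. So $U_t$ maps $\mathbb H$ injectively into $\mathbb H$.

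The first lemma adapts the proof of Fatou's theorem to a partially defined map. Using that theorem as a counting device is a known idea; see, for example, Khavinson and Świątek (2003).

**Lemma S1.** *Let $0<t\le1$ and $n\ge0$. No composition $R$ of $n$ Boole maps with positive weights has $\mu_k=tm_k$ for all $k\le2n$.*

*Proof.* For $n=0$ we have $\mu_0=0\ne t$. Let $n\ge1$ and suppose that the moments agree.

Each $R_j$ is a proper self-map of $\mathbb H$ with one critical point there, namely $\xi_j+i\sqrt{\gamma_j}$. Hence $R:\mathbb H\to\mathbb H$ is a finite branched covering with at most $n$ critical values. The same is true of

$$f=U_t^{-1}\circ R:\ \Omega\to\mathbb H,\qquad\Omega=R^{-1}(U_t(\mathbb H))\subset\mathbb H.$$

Near infinity, $f$ extends to a real holomorphic germ $w+O(w^{-2n-2})$. This germ is not the identity, because $U_t$ is not rational. It therefore has $m\ge2n+3$ attracting directions, and they are symmetric under conjugation. At most two are real, and at most one is real when $m$ is odd. So at least $n+1$ of them point into $\mathbb H$. Choose one, $\nu$, along which no orbit of a critical value of $f$ tends to infinity.

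A small petal for $\nu$ misses the real axis, since real orbits stay real. It therefore lies in $\mathbb H$. This gives a nonconstant holomorphic map $\psi:\{\operatorname{Re}\zeta>b\}\to\mathbb H$ with

$$f(\psi(\zeta))=\psi(\zeta+1).$$

The orbit of every value of $\psi$ tends to infinity along $\nu$, so $\psi$ omits the critical values of $f$.

Consequently, the map $\zeta\mapsto\psi(\zeta+1)$ on $\{\operatorname{Re}\zeta>b-1\}$ lifts through $f$. The lift that agrees with $\psi$ at one point extends $\psi$ and has the same properties. Repeating this step extends $\psi$ to a nonconstant entire function with values in $\mathbb H$. This contradicts Liouville's theorem. ∎

**Lemma S2 (Gauss quadrature under composition).** *For every $n\ge1$, some composition of $n$ Boole maps with positive weights has $\mu_k=m_k$ for all $k\le2n-1$.*

*Proof.* For $n=1$, take $\gamma_1=1$ and $\xi_1=0$. Let $n\ge2$, write $\gamma_j=te_j$, and consider the equations

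$$t^{-1}\mu_k(te,\xi)=m_k,\qquad0\le k\le2n-1,\tag{S3}$$

for $(e,\xi)\in\mathcal O=(0,\infty)^n\times\mathbb R^n$. By (S1), the left sides are polynomials in $(t,e,\xi)$.

At $t=0$ the equations read $\sum_je_j\xi_j^k=m_k$. Their solutions are the $n!$ orderings of the Gauss quadrature rule for the semicircle law. In the variables $(e_1,\xi_1,\dots,e_n,\xi_n)$, each has Jacobian $\prod_je_j\prod_{i<j}(\xi_j-\xi_i)^4>0$. The Brouwer degree at $t=0$ is thus $n!$. By homotopy invariance, it suffices to show that the solutions of (S3) form a compact subset of $[0,1]\times\mathcal O$.

Take a sequence of solutions. For even $k$, the terms $e_j\xi_j^k$ are nonnegative. Induction on even $k$ in (S1), together with $2|\xi|^{k-1}\le\xi^{k-2}+\xi^k$, shows that $e_j\xi_j^i$ is bounded for every $i\le2n-2$.

Pass to a subsequence along which $t$ and all the $e_j$ converge. If $\lim e_j>0$, then $\xi_j$ is bounded, and we may assume that it converges too. It remains to rule out that $r\ge1$ of the $e_j$ tend to zero. For such an index we use

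$$|e_j\xi_j^i|=e_j^{1-i/k}\,|e_j\xi_j^k|^{i/k}\qquad(i<k).$$

Taking $k=2n-2$ gives $e_j\xi_j^i\to0$ for $i\le2n-3$. If $r=1$, the last equation of (S3) shows that $e_j\xi_j^{2n-1}$ is bounded, since all its other terms are. In that case $e_j\xi_j^{2n-2}\to0$ as well.

In both cases, $e_j\xi_j^i\to0$ for all $i\le2(n-r)$. By (S1), the limits of the remaining $n-r$ pairs $(e_j,\xi_j)$ satisfy (S3) for $k\le2(n-r)$. If $\lim t>0$, this contradicts Lemma S1. If $\lim t=0$, the semicircle law gives integral zero to $\prod(x-\xi_j)^2$, where the product is over the remaining nodes. This is impossible. ∎

Let $L\ge2$. Apply Lemma S2 with $n=L-1$, and append $R_L(w)=w+1/w$. The first $L-1$ maps compose to $U(w)+O(w^{1-2L})$, so

$$f:=R_L\circ\dots\circ R_1=w+O(w^{1-2L}),\qquad\gamma_1\cdots\gamma_L\ne0.\tag{S4}$$

Equivalently, $\mu_0=\dots=\mu_{2L-3}=0$.

### S1.3 The Cancellation Is Nondegenerate

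The next proof uses the contraction of quadratic differentials under pushforward. This is Thurston's principle, which Epstein (1999) extended to parabolic points. We give a direct argument for the case we need.

**Lemma S3.** *At any parameter satisfying (S4), the derivative of $(\mu_0,\dots,\mu_{2L-3})$ with respect to $(\gamma,\xi)$ has rank $2L-2$.*

*Proof.* Write $\operatorname{res}$ for the coefficient of $w^{-1}$ at infinity. For a rational map $R$, define

$$R^*Q=(Q\circ R)(R')^2,\qquad(R_*Q)(y)=\sum_{R(w)=y}\frac{Q(w)}{R'(w)^2}.$$

Suppose the rank is smaller. Then there is a nonzero polynomial $Q$ of degree at most $2L-3$ with $\operatorname{res}(Q\dot f)=0$ for every first-order variation $\dot f$ of $f$. By (S4), both $Q(f)f'$ and $f^*Q$ equal $Q+O(w^{-3})$. Since $\dot f=O(1/w)$,

$$\operatorname{res}\big(Q(f)f'\dot f\big)=0.\tag{S5}$$

Let $Q_j$ be the polynomial part of $(R_L\circ\dots\circ R_{j+1})^*Q$. Then $Q_L=Q_0=Q$ and $Q_{j-1}=R_j^*Q_j+O(1/w)$.

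*Step 1: $Q_{j-1}$ vanishes at the critical points of $R_j$.* Vary only $R_j$ in (S5). Change variables by $R_{j-1}\circ\dots\circ R_1$, which preserves the residue of a one-form at infinity. Since $\dot R_j/R_j'=O(1/w)$, we obtain $\operatorname{res}(Q_{j-1}\dot R_j/R_j')=0$. With $x=w-\xi_j$,

$$\frac{\dot R_j}{R_j'}=-\frac{\dot\gamma_jx+\gamma_j\dot\xi_j}{x^2+\gamma_j}.$$

The numerator is an arbitrary polynomial of degree at most one. Hence the remainder of $Q_{j-1}$ modulo $x^2+\gamma_j$ is zero, and $Q_{j-1}=(x^2+\gamma_j)P(x)$ for a polynomial $P$.

*Step 2: $f_*Q=Q$.* In the coordinate $x$, the two preimages $x_1,x_2$ of $y$ under $R_j$ satisfy $x_1+x_2=y-\xi_j$ and $x_1x_2=-\gamma_j$. Substitution gives

$$\big((R_j)_*Q_{j-1}\big)(y)=\frac{x_1^3P(x_1)-x_2^3P(x_2)}{x_1-x_2}.$$

This is a symmetric polynomial in $x_1,x_2$, and so a polynomial in $y$. As $y\to\infty$, the large preimage contributes $Q_j(y)+O(1/y)$ and the other contributes $O(y^{-4})$. Thus $(R_j)_*Q_{j-1}=Q_j$. Composing these identities gives $f_*Q=Q$.

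*Step 3: An area comparison.* By Step 2,

$$e(y)=\sum_{f(w)=y}\frac{|Q(w)|}{|f'(w)|^2}-|Q(y)|\ge0.$$

Let $D_r=\{|y|<r\}$. For large $r$, (S4) gives $f^{-1}(D_r)\subset D_{r+Cr^{1-2L}}$. Integrating with respect to area,

$$\int_{D_r}e=\int_{f^{-1}(D_r)}|Q|-\int_{D_r}|Q|\le C\,r\cdot r^{1-2L}\cdot r^{2L-3}=\frac Cr.$$

So $e=0$ almost everywhere, which implies $|Q|\le|f^*Q|$. The rational function $Q/f^*Q$ is then bounded, and hence constant. But it tends to $1$ at infinity and to $0$ at the pole $\xi_1$ of $f$. This is a contradiction. ∎

### S1.4 From Boole Maps to Spline Segments

Consider the family

$$G_{a,c,\lambda}(x)=\frac{(1+c\lambda^2)x+a(x^2-\lambda^2)}{1+cx^2}.\tag{S6}$$

For bounded $(a,c)$ and small $\lambda>0$, this map fixes $\pm\lambda$ and has positive end slopes

$$\alpha=1-\frac{2\lambda(a+c\lambda)}{1+c\lambda^2},\qquad\beta=1+\frac{2\lambda(a-c\lambda)}{1+c\lambda^2}.$$

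With $t=(x+\lambda)/(2\lambda)$, we have $1+(\alpha+\beta-2)t(1-t)=(1+cx^2)/(1+c\lambda^2)$. Thus (S6), rescaled to $[0,1]$, has the same denominator, end values and end slopes as $\rho_{\alpha,\beta}$. It is therefore that segment.

Write $G=G_{a_L,c_L,\lambda}\circ\dots\circ G_{a_1,c_1,\lambda}$ and $n_L=\max(2L,3)$.

**Proposition S1.** *Let $L\ge1$ and $\lambda=0$. There is $(a^*,c^*)\in\mathbb R^{2L}$ at which the Taylor coefficients of $x^2,\dots,x^{n_L}$ in $G$ vanish, and their derivative with respect to $(a,c)$ is surjective.*

*Proof.* For $L=1$ we have $G=x+ax^2-cx^3+\cdots$, so we take $a=c=0$.

Let $L\ge2$. In the coordinate $w=1/x$, the map $G_{a,c,0}$ is $w-a+(a^2+c)/(w+a)$. Put $\bar a_j=a_1+\dots+a_j$, with $\bar a_0=0$, and

$$\gamma_j=-(a_j^2+c_j),\qquad\xi_j=\bar a_{j-1}-a_j.$$

This is a polynomial change of parameters with polynomial inverse, and $\bar a_L=-\sum_j2^{L-j}\xi_j$. By induction, the first $j$ maps compose to $R_j\circ\dots\circ R_1-\bar a_j$. Hence

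$$G(x)=\frac{x}{1-\bar a_Lx-\sum_{k\ge0}\mu_kx^{k+2}}.\tag{S7}$$

Start from (S4) and add a real number $b$ to every $\xi_j$. This replaces $f(w)$ by $f(w-b)+b$, so (S4) is preserved, while $\bar a_L$ changes by $-(2^L-1)b$. Choose $b$ so that $\bar a_L=0$.

This translation direction and Lemma S3 together show that $(\bar a_L,\mu_0,\dots,\mu_{2L-3})$ has surjective derivative. By (S7), the coefficients of $x^2,\dots,x^{2L}$ equal these quantities up to terms of at least second order in them. ∎

*Proof of Theorem 1.* (a) Normalize the series affinely to $\tau(x)=x+\cdots$. As $h\to0$, the coefficients of $x^2,\dots,x^{2L}$ in $\tau(hx)/h$ tend to zero. For small $h$ they are therefore attained, by Proposition S1 and the implicit function theorem. Undoing the affine changes gives the composition.

(b) Suppose such a composition exists. By (S2), in the coordinate $w$ it is a composition of $L$ Boole maps, and $\mu_0=0$ because $L\ge2$. Its $2L$ attracting directions satisfy $x^{2L}<0$, so none is real. By Fatou's theorem it has at least $2L$ nonreal critical values.

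Each factor contributes at most two critical values to the composition, and contributes no nonreal one if $\gamma_j\le0$. So every $\gamma_j$ is positive. This contradicts $\mu_0=\sum_j\gamma_j=0$. ∎

## S2 Proofs of the Upper Bounds

Throughout this section, $3\le s\le n_L$ and $M=\sqrt{(4s+2)\log K}$. Note that $e^{CM}=K^{o(1)}$ for every constant $C$.

**Lemma S4 (One bin).** *There are $\delta,C>0$, depending only on $L$, with the following property. Let $0<\lambda\le\delta$, and let $\tau\in C^{s+1}[-\lambda,\lambda]$ satisfy $\tau(\pm\lambda)=\pm\lambda$ and $|\tau^{(k)}|\le\delta$ for $2\le k\le s+1$. Then a composition $G$ of $L$ segments on $[-\lambda,\lambda]$ satisfies*

$$G'(\pm\lambda)=\tau'(\pm\lambda),\qquad|G'-\tau'|\le C\lambda^s.$$

*The end slopes of the segments lie in $[1/2,2]$. They are fixed smooth functions, on a compact set, of $\lambda$ and of divided differences of $\tau$ of orders $2,\dots,s$.*

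*Proof.* Take the nodes $(x_0,\dots,x_{n_L})=(-\lambda,\lambda,-\lambda,\lambda,0,\dots,0)$. Near $(a^*,c^*,0)$, the map $G$ is holomorphic on a fixed disc about zero. By Cauchy's formula, the divided differences $G[x_0,\dots,x_k]$ are analytic in $(a,c,\lambda)$. At $\lambda=0$ they are the Taylor coefficients of $G$.

By Proposition S1 and the implicit function theorem, the equations

$$G[x_0,\dots,x_k]=y_k,\qquad2\le k\le n_L,$$

have a solution $(a,c)$ that is analytic in $(\lambda,y)$ on a neighborhood of a cube $|\lambda|,|y_k|\le\delta$. Take $y_k=\tau[x_0,\dots,x_k]$ for $k\le s$, and $y_k=0$ for $k>s$.

Both $G$ and $\tau$ fix $\pm\lambda$, so $G-\tau$ vanishes at $x_0,\dots,x_s$, counted with multiplicity. Its derivative of order $s+1$ is bounded. Rolle's theorem now gives $|G'-\tau'|\le C\lambda^s$. The claims about the slopes follow from the formulas for $\alpha$ and $\beta$, after decreasing $\delta$. ∎

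**Lemma S5 (Joining the bins).** *Suppose $T\in C^{s+1}[-M,M]$, $T'>0$, and $|T^{(k)}|\le A_1e^{B_1|z|}T'$ for $2\le k\le s+1$. For large $K$ there is $S\in\mathcal F_{L,K}$, affine on each side of $[-M,M]$, with*

$$|S-T|+|S'-T'|\le CK^{-s}e^{C|z|}\,T'\quad\text{on }[-M,M].\tag{S8}$$

*The constant $C$ and the threshold for $K$ depend only on $L,A_1,B_1$.*

*Proof.* Choose $-M=z_0<\dots<z_K=M$ with $\arctan z_i$ equally spaced. Let bin $i$ have midpoint $\zeta_i$ and half-width $h_i$, and let $\Delta_i$ be the secant slope of $T$ on it. Then $h_i\le C(1+\zeta_i^2)/K$.

Put $\sigma_i=\Lambda e^{B_1|\zeta_i|}$ and $\lambda_i=\sigma_ih_i$, where $\Lambda\ge1$ is a constant. Then $\max_i\lambda_i\le K^{-1+o(1)}$, and $T'/\Delta_i\in[1/2,2]$ on bin $i$ for large $K$. The function

$$\tau_i(x)=-\lambda_i+\frac{\sigma_i}{\Delta_i}\big(T(\zeta_i+x/\sigma_i)-T(z_i)\big)$$

fixes $\pm\lambda_i$ and has $|\tau_i^{(k)}|\le2A_1e^{B_1}/\Lambda$ for $2\le k\le s+1$. Fix $\Lambda$ so large that Lemma S4 applies. It gives segments with end slopes $\alpha_{j,i},\beta_{j,i}$, for $1\le j\le L$, such that

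$$\prod_j\alpha_{j,i}=\frac{T'(z_i)}{\Delta_i},\qquad\prod_j\beta_{j,i}=\frac{T'(z_{i+1})}{\Delta_i}.$$

Define secant slopes for the individual layers by

$$\Delta_{j,0}=\Delta_0^{1/L},\qquad\Delta_{j,i+1}=\Delta_{j,i}\,\beta_{j,i}/\alpha_{j,i+1}.\tag{S9}$$

Induction on $i$ gives $\prod_j\Delta_{j,i}=\Delta_i$. Set $w_{0,i}=2h_i$ and $w_{j,i}=\Delta_{j,i}w_{j-1,i}$. Give bin $i$ of layer $j$ the width $w_{j-1,i}$, the height $w_{j,i}$, and the end slopes $\Delta_{j,i}\alpha_{j,i}$ and $\Delta_{j,i}\beta_{j,i}$. By (S9), adjacent bins have the same slope at their common knot, so this defines a layer.

Start the input knots of the first layer at $-M$, all intermediate knots at $0$, and the output knots of the last layer at $T(-M)$. The composition $S$ then equals $T$ at every $z_i$. On bin $i$ it is the rescaled map from Lemma S4. Thus $|S'-T'|\le C\Delta_i\lambda_i^s$ there, and integrating over the bin gives (S8). ∎

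**Lemma S6 (From maps to KLD).** *Let $p\in\mathcal P_s(A,B)$. Let $S\in\mathcal F_{L,K}$ be affine on each side of $[-M,M]$ and satisfy (S8). Then $\mathrm{KL}(q_S\|p)\le C'K^{-2s}$ for large $K$, uniformly over the class.*

*Proof.* Put $u=T^{-1}\circ S$ and $v(z)=u(z)-z$.

*Step 1: The core $|z|\le M$.* Let $e(z)=CK^{-s}e^{C|z|}$ be the factor in (S8). It is at most $K^{-s+o(1)}$ on the core. By Assumption 1(i), $T'$ varies by a factor of at most two on $[z-2e,z+2e]$. Hence $|v|\le2e$. From

$$\log u'=\log(S'/T')+\log T'(z)-\log T'(u),$$

we obtain $|v|+|v'|\le CK^{-s}e^{C|z|}$, with a larger $C$.

The log density ratio at $S(z)$ is $zv+v^2/2-\log(1+v')$. Integrate the first term by parts against $\phi$, as in Talagrand (1996). The core contributes

$$\int_{-M}^M\Big(\frac{v^2}2+v'-\log(1+v')\Big)\phi\,dz-\big[v\phi\big]_{-M}^M\le\int_{-M}^M(v^2+v'^2)\phi\,dz+2\phi(M)=O(K^{-2s}).$$

*Step 2: The tails.* Let $M'=u(M)$ and $z=M+x$ with $x\ge0$. Then $S(z)=T(M')+xu'(M)T'(M')$, and the log density ratio is

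$$\log\frac{\phi(z)}{\phi(M')}-\log u'(M)+\log p(T(M'))-\log p(S(z)).$$

For large $K$ we have $|M'-M|\le1/M$ and $u'(M)\in[1/2,2]$. By Assumption 1(ii), the log density ratio is then at most $Ce^{2Bz}$. Its integral against $\phi$ over $z>M$ is at most $K^{-2s-1+o(1)}$. The left tail is handled in the same way. ∎

*Proof of the upper bound in Theorem 2.* Each ratio $T^{(k)}/T'$ is a polynomial in the derivatives of $\log T'$ of orders $1,\dots,k-1$. So Lemmas S5 and S6 apply for large $K$. For the remaining $K$, use the affine flow $S(z)=T(0)+zT'(0)$. Its KLD is bounded by Assumption 1(ii) at $z=0$. ∎

*Proof of Theorem 4.* Assumption 2 implies Assumption 1 for every $\eta$, with common constants. By Lemma S6, it suffices to obtain (S8) uniformly in $\eta$. Primes denote derivatives in $z$.

*Step 1: Smoothing in $\eta$.* Take a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$. Convolve $T$ with it in $\eta$, at bandwidth $1/K$. The result $\widetilde T$ satisfies

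$$|\widetilde T-T|+|\widetilde T'-T'|\le CK^{-s}e^{B|z|}.$$

For large $K$ we have $\widetilde T'\ge e^{-B|z|}/(2A)$ on $[-M,M]$. So Lemma S5 applies to $\widetilde T(\eta,\cdot)$, with $z_i$ and $\sigma_i$ independent of $\eta$. The resulting flow also satisfies (S8) for $T$, with a larger constant.

*Step 2: Regularity of the spline parameters.* Call a family of functions of $\eta$ *tame* if, for each fixed $r\ge0$, its derivatives of order $r$ are uniformly at most $K^{r+o(1)}$.

The functions $\partial_z^k\widetilde T(\cdot,z)$, for $k\le s+1$ and $|z|\le M$, are tame. Since $\Delta_i\ge K^{-o(1)}$, so are $\Delta_i$, $1/\Delta_i$ and $\log\Delta_i$. Divided differences are constant multiples of averages of derivatives, so those of $\tau_i$ are tame. By Lemma S4 and the chain rule, so are $\log\alpha_{j,i}$ and $\log\beta_{j,i}$.

The conditioner has $O(K)$ outputs: the $\log w_{j,i}$ with $j\ge1$, the log slopes, and $\widetilde T(\eta,-M)$. By (S9), each is a sum of $O(K)$ tame functions. Its $C^r$ norm is therefore at most $K^{r+2}$ for large $K$.

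*Step 3: ReLU approximation.* By Theorem 1 of Yarotsky (2017), a function in the unit ball of $W^{r,\infty}([0,1]^d)$ is uniformly within $\epsilon$ of a ReLU network with at most $C(d,r)\epsilon^{-d/r}(1+\log(1/\epsilon))$ weights. Hence all outputs can be approximated within $K^{-s-1}$ using

$$O\big(K^{1+d+d(s+3)/r}\log K\big)$$

weights. Choose $r>d(s+3)/\kappa$.

Use the same network output for a height of layer $j$ and the corresponding width of layer $j+1$. The bins then remain exactly aligned. On bin $i$, the derivative $S'$ is $w_{L,i}/w_{0,i}$ times the derivative of a composition of $L$ maps (2). Each $\log\alpha_{j,i}$ and $\log\beta_{j,i}$ has changed by $O(K^{-s-1})$ and stays in a fixed compact set. So $\log S'$ changes by $O(K^{-s-1})$.

It follows that $S$ and $S'$ change by at most $K^{-s-1+o(1)}$ on $[-M,M]$. Since $T'\ge K^{-o(1)}$ there, (S8) is preserved. ∎

## S3 Proofs of the Lower Bounds

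Layers are monotone, so a flow in $\mathcal F_{L,K}$ has at most $L(K+1)$ breakpoints. They divide the line into at most $3LK$ *pieces*. On each piece the flow is a composition of $L$ rational functions of degree at most two. If all layers are Möbius layers, it is a Möbius map on each piece.

By (S2), the $2\ell+4$ coordinates of the vectors defining $V_\ell$ are polynomials in $2\ell+3$ parameters. They are therefore algebraically dependent, and $V_\ell$ lies in an algebraic hypersurface.

For $\ell=0$ the relation is $2f'f'''=3(f'')^2$, whose solutions with $f'\ne0$ are Möbius maps. A Möbius diffeomorphism of $\mathbb R$ is affine. So every non-Gaussian $p\in C^2$ is $0$-generic.

*Proof of Theorem 3.* For (a) put $\ell=L$, and for (b) put $\ell=0$. Let $N=2\ell+3$, and choose $z_*$ with $(T(z_*),\dots,T^{(N)}(z_*))\notin V_\ell$.

*Step 1: A local bound.* We claim that there are $c,\delta\in(0,1/2)$ such that

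$$\sup_I|F\circ f-\Phi-b|\ge c|I|^N.\tag{S10}$$

Here $I$ is any interval in $J=[z_*-\delta,z_*+\delta]$, $|b|\le\delta$, and $f$ is any map of the type defining $V_\ell$ that is finite with $f'>0$ on $I$.

Otherwise there are intervals $I_n=[z_n,z_n+h_n]$ shrinking to $z_*$, numbers $b_n\to0$, and maps $f_n$ for which the supremum is $o(h_n^N)$. The functions $T_n=F^{-1}(\Phi+b_n)$ converge to $T$ in $C^N$ near $z_*$, and $f_n-T_n=o(h_n^N)$ on $I_n$. Let $P_n$ be the Taylor polynomial of degree $N$ of $T_n$ at $z_n$. Then

$$e_n(t)=h_n^{-N}(f_n-P_n)(z_n+h_nt)$$

is a rational function of bounded degree that tends to zero uniformly on $[0,1]$.

Normalize its denominator to have supremum norm one on $[0,1]$. The numerators then tend to zero, and along a subsequence the denominators converge to a nonzero polynomial. At a point $t\in(0,1)$ where that polynomial does not vanish, every derivative of $e_n$ tends to zero. Hence

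$$f_n^{(k)}(z_n+h_nt)\to T^{(k)}(z_*)\qquad(0\le k\le N).$$

Since $V_\ell$ is closed, this contradicts the choice of $z_*$.

*Step 2: Summing over the pieces.* We may assume $\mathrm{KL}(q_S\|p)\le\delta^2$. Put $D=F\circ S-\Phi$, so that $|D|\le\delta$ by Pinsker's inequality. The KLD dominates the squared Hellinger distance, so

$$\mathrm{KL}(q_S\|p)\ge\int\big(\sqrt{\phi+D'}-\sqrt\phi\big)^2dz.$$

Let $I$ be the intersection of a piece with $J$. Taking $b$ to be a value of $D$ on $I$, (S10) gives $\omega:=\int_I|D'|\ge c|I|^N$. By Cauchy–Schwarz and $\phi\le1/2$,

$$\int_I\big(\sqrt{\phi+D'}-\sqrt\phi\big)^2dz\ge\frac{\omega^2}{2|I|+2\omega}\ge\frac{c^2}4|I|^{2N-1}.$$

There are at most $3LK$ such intervals, and their total length is $2\delta$. By convexity, the sum is at least $c'(LK)^{-(2N-2)}$. Here $2N-2=4\ell+4$, and $c'$ depends only on $p$ and $\ell$. This proves (a) and (b).

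*Step 3: One layer.* By (S6), a segment is a quadratic divided by $1+cx^2$, where $x$ is measured from the midpoint of its bin. Its Taylor coefficients there satisfy $f_3=-cf_1$ and $f_4=-cf_2$. So $f'f''''=2f''f'''$ at the midpoint.

The map $T$ violates this equation at some point $z_*$. Otherwise $y=T'>0$ solves $y''=\kappa y^2$ on $\mathbb R$ for a constant $\kappa$. If $\kappa>0$, then $y$ blows up in finite time in at least one direction. If $\kappa\le0$, then $y$ is concave and positive, so it is constant and $p$ is Gaussian.

Step 1 now applies with $N=4$ whenever $I$ is a complete bin. Indeed, the denominator of (2), normalized to have supremum one, is at least $1/2$ at $t=1/2$. We may therefore take $t=1/2$ in that step.

If the KLD is small enough, complete bins cover at least half of $J$. Otherwise there are flows with KLD tending to zero that are rational of degree at most two on a fixed quarter of $J$. By Pinsker's inequality they converge uniformly to $T$ there. So $T$ is rational of degree at most two on that interval, and by analyticity on all of $\mathbb R$. Such a diffeomorphism of $\mathbb R$ is affine, which is a contradiction.

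Applying Step 2 to the complete bins proves (c). ∎

*Proof of the lower bound in Theorem 2.* Let $0\le\chi\le1$ be smooth and even, equal to one on $[-1,1]$, and supported in $[-2,2]$. Put

$$p_n(\theta)=\phi(\theta)+\tfrac12\phi(2)\,n^{-s}\chi(\theta)\sin(n\theta).$$

This is a positive density. Its quantile map is the identity outside $[-2,2]$. On $[-2,2]$, the derivatives of $\log p_n$ up to order $s$ are bounded uniformly in $n$. Hence $p_n\in\mathcal P_s(A,B)$ for all $n$ once $A\ge A_0(s,B)$.

Let $S\in\mathcal F_{L,K}$. On each piece, the function

$$\log(q_S/\phi)(S(z))=\tfrac12\big(S(z)^2-z^2\big)-\log S'(z)$$

has a rational derivative whose degree is bounded in terms of $L$. So $q_S-\phi$ changes sign at most $C_LK$ times.

Take $n$ to be a sufficiently large multiple of $K$. Then $q_S-\phi$ has no sign change on at least half of the complete periods of $\sin(n\theta)$ in $[-1,1]$. Each such period contributes at least $\phi(2)n^{-s-1}$ to $\|q_S-p_n\|_1$. Thus $\|q_S-p_n\|_1\ge cK^{-s}$, and Pinsker's inequality completes the proof. ∎

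## S4 Verification of the Assumptions

Put $g=\log T'$ and $b_k=(\log p)^{(k)}(T)\,(T')^k$. Differentiating $p(T)T'=\phi$ gives

$$g'=-z-b_1,\qquad b_k'=b_{k+1}+kg'b_k.$$

So Assumption 1(i) holds whenever $b_1,\dots,b_s$ are $O(e^{C|z|})$.

*Light tails.* Suppose $|\log T'|\le C(1+|z|)$, which is the quantile growth condition of Song et al. Suppose also that the first $s$ derivatives of $\log p$ grow at most polynomially. Then $T$, $T'$ and the $b_k$ grow at most exponentially, and part (ii) follows from the mean value theorem. This covers finite Gaussian mixtures.

*Student's $t$ and Cauchy.* Center the density at zero. We have $|(\log p)^{(k)}(\theta)|\le C_k(1+|\theta|)^{-k}$, and Mills' ratio gives $T'\le C(1+|z|)(1+|T|)$. So the $b_k$ grow at most polynomially. For $xz\ge0$, the left side of (ii) is at most $C|x|T'/(1+|T|)$, which is $O(|x|(1+|z|))$.

*A density that is generic at every depth.* Let $p(\theta)\propto\phi(\theta)\,\Gamma(2+\tanh\theta)$. It meets the light-tail conditions above for every $s$. If it were not $\ell$-generic, $T$ would satisfy a nontrivial algebraic differential equation. Analytic functions with this property are closed under arithmetic operations, differentiation, composition and inversion (see Rubel, 1989). Then $p=(\Phi\circ T^{-1})'$, and hence $\Gamma$, would have the property. This contradicts Hölder's theorem that $\Gamma$ satisfies no such equation.
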